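\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Tp}{\mathcal T_{h_p}}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bn}{\bm n}

\begin{document}
\begin{frontmatter}

\title{Locking by plate mesh refinement in a 3D fluid -- 2D plate interaction
scheme: sharp rates and a sixth-order limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Besabe and Lee couple Stokes flow to a hinged Kirchhoff plate using $\mathbb P_2$
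plate elements and a $\mathbb P_1$ Lagrange multiplier on the plate mesh. We ask what
this scheme computes when the plate mesh size $h_p$ is smaller than the fluid mesh size
$h_f$. For convex polygonal plates and quasi-uniform meshes with $h_p/h_f$ small, we
show that the coupling acts as a penalty of strength $1/h_p$ on the kinks of the fluid
trace. With Taylor--Hood elements and a smooth solution in which the plate moves, a
small fixed ratio lowers the spatial order in the energy norm from at least two to
exactly one. With the MINI element, a single uniform refinement of a matching plate
mesh destroys convergence. For Taylor--Hood elements and nested standard
triangulations of a square plate, we identify the limit for all finite-energy data when
$h_f^3/h_p\to\theta\in[0,\infty]$. It is the true solution if $\theta=0$. If
$0<\theta<\infty$, the plate equation acquires an anisotropic term of order six. If
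$\theta=\infty$, the plate can move only by sums of three ridge functions.
\end{abstract}

\begin{keyword}
Fluid-structure interaction \sep Kirchhoff plate \sep Lagrange multipliers \sep
Nonmatching meshes \sep Locking \sep Mosco convergence
\end{keyword}
\end{frontmatter}

\section{Introduction}

When a three-dimensional flow is coupled to a thin plate, nearly all the unknowns
belong to the fluid. Refining the plate mesh is therefore cheap, and it is an obvious
way to seek better bending moments. Partitioned methods encourage this, since each
subproblem keeps its own mesh and solver.

Besabe and Lee \cite{BL2}, building on \cite{BL1,CLW}, recently proposed such a method
for a Stokes fluid and a hinged Kirchhoff plate. The plate equation is split into two
second-order equations, and the interface condition is imposed by a Lagrange multiplier
(LM) defined on the plate mesh. Their condition number bounds treat the mesh sizes $h_f$
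and $h_p$ as independent, whereas all their experiments have $h_f=h_p$. This raises a
question: \emph{what does the scheme converge to when the plate mesh is the finer one?}

Earlier work does not settle it. De Castro, Lee and Wiecek \cite[Theorem 3.1]{CLW} prove
inf-sup stability for a thick structure when the LM mesh is sufficiently coarse, in the
tradition of \cite{Bab}. In the mortar method for second-order problems \cite{BMP},
however, the finer side may carry the multiplier. Mortar couplings of fluids and
structures were studied in \cite{GM,KPKW}. Locking has been observed when a fine, stiff
mesh is tied to a coarse, soft one \cite{LSP}. We know of no earlier lower error bound,
critical mesh scaling or limit equation for the fluid--plate problem.

We answer the question for convex polygonal plates and quasi-uniform meshes, under the
mild assumptions (A1)--(A2) of Sec.~\ref{sec:disc}. The scheme is solvable and energy
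stable for every mesh ratio. The difficulty is that a fine multiplier makes the plate
copy the kinks of the fluid velocity, and a kink costs bending energy of order $1/h_p$.
Theorem~\ref{thm:equiv} proves this as a two-sided estimate, without requiring nested
meshes. It leads to three results.
\begin{enumerate}
\item For Taylor--Hood elements and smooth solutions, the energy error is
$O(\delta t+(h_f^3/h_p)^{1/2})$, compared with $O(\delta t+h_f^2)$ on matching meshes. If
the plate moves and $h_p/h_f$ is below a fixed constant, the error is at least $ch_f$ on
every sufficiently fine fluid mesh (Theorem~\ref{thm:TH}). On the standard
triangulation of a square, the term $(h_f^3/h_p)^{1/2}$ is sharp as long as it is
bounded (Theorem~\ref{thm:sharp}).
\item For the MINI element and a smooth solution in which the plate moves, the scheme
converges on matching meshes. After one uniform refinement of the plate mesh it does not
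converge to the solution, even weakly (Theorem~\ref{thm:mini}).
\item For Taylor--Hood elements, nested standard triangulations of the unit square and
finite-energy data, we find all possible limits (Theorem~\ref{thm:limit}). If
$h_f^3/h_p\to\theta<\infty$, the elastic force $\Delta^2w$ is replaced by
\begin{equation}\label{eq:six}
\Delta^2w-c_*\theta\,L^2(w-w_0),\qquad L=\partial_x\partial_y(\partial_x+\partial_y),
\end{equation}
where $c_*>0$ is an absolute constant and $w_0$ is the initial displacement. If
$\theta=\infty$, the limit obeys the constraint $L(w-w_0)=0$.
\end{enumerate}

Several ingredients are classical. The penalty has the form used by Babu\v ska and
Zl\'amal \cite{BZ}. The case $\theta=\infty$ reflects the known fact that $C^1$
quadratic splines on three-direction meshes are not dense \cite{BD}. We pass to the
limit by Mosco's method \cite{Mos}, and we localize the inverse of a banded matrix by
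polynomial approximation, as in \cite{DMS}.

Secs.~\ref{sec:gov} and \ref{sec:disc} describe the model and the scheme.
Sec.~\ref{sec:energy} contains the two-sided estimate and Sec.~\ref{sec:err} the error
bounds. The square plate is treated in Sec.~\ref{sec:limit}, and Sec.~\ref{sec:concl}
concludes.

\section{Governing Equations}\label{sec:gov}

Let $\Omega_f\subset\mathbb R^3$ be a bounded connected Lipschitz polyhedron with outward
normal $\bn$. The plate $\Omega_p$ is a convex polygon in one of its faces, and $S$ is
the rest of the boundary. For $\rho_f,\nu_f,\rho_p>0$ and $\rho\ge0$, we consider on
$(0,T)$ the system
\begin{equation}\label{eq:model}
\begin{aligned}
&\rho_f\partial_t\bu-\nabla\cdot\bm\sigma_f=\bm f,\quad\nabla\cdot\bu=0
 &&\text{in }\Omega_f,\\
&\rho_p\partial_{tt}w-\rho\,\partial_{tt}\Delta w-\Delta z=f_p-\bm g\cdot\bn,\quad
 z=-\Delta w,\quad\bu=\partial_tw\,\bn&&\text{on }\Omega_p,
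\end{aligned}
\end{equation}
with $\bu=\bm0$ on $S$ and $w=z=0$ on $\partial\Omega_p$. Here
$\bm\sigma_f=2\nu_fD(\bu)-p\bm I$, $D(\bu)$ is the symmetric gradient, and
$\bm g=\bm\sigma_f\bn$.

Norms and inner products with no domain indicated are taken over $\Omega_p$. We write
$\norm\cdot$, $\norm\cdot_s$ and $|\cdot|_s$ for the $L^2$ norm and the $H^s$ norm and
seminorm. Set
\[
\bm U=\{\bv\in H^1(\Omega_f)^3:\bv|_S=\bm0\},\qquad
X=H^2(\Omega_p)\cap H_0^1(\Omega_p).
\]
By convexity, $A=-\Delta:X\to L^2(\Omega_p)$ is an isomorphism. For $\Phi=(\bu,\xi)$ and
$\Psi=(\bv,\eta)$, define
\begin{gather*}
(\Phi,\Psi)_*=\rho_f(\bu,\bv)_{\Omega_f}+\rho_p(\xi,\eta)+\rho(\nabla\xi,\nabla\eta),\\
a_f(\bu,\bv)=2\nu_f(D(\bu),D(\bv))_{\Omega_f},\qquad
F(\Psi)=(\bm f,\bv)_{\Omega_f}+(f_p,\eta),
\end{gather*}
and let $\cH$ be the completion of $\bm U\times X$ in $\norm\cdot_*$.

We need a weak formulation that admits other plate energies. Let $Y\subset X$ be a
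separable Hilbert space whose inner product satisfies $a_Y(\eta,\eta)\ge\norm{A\eta}^2$,
and put
\[
\cV(Y)=\{(\bv,\eta)\in\bm U\times Y:\ \nabla\cdot\bv=0,\ \bv=\eta\bn\text{ on }\Omega_p\}.
\]
The second component of any such pair has mean zero. \emph{Finite-energy data} consist of
$w_0\in X$, an initial velocity $\Phi_0$ in the $\cH$-closure of $\cV(X)$, and loads
$\bm f,f_p$ that are continuous on $[0,T]$ with values in $L^2$.

We say that $(\bu,w)$ solves \emph{problem $P(Y)$} if $w(0)=w_0$,
$\bu\in L^2(0,T;\bm U)$, $\Phi=(\bu,\partial_tw)\in L^\infty(0,T;\cH)$, the primitive
$\int_0^t\Phi$ belongs to $L^\infty(0,T;\cV(Y))$, and
\begin{equation}\label{eq:weak}
(\Phi(t)-\Phi_0,\Psi)_*+\int_0^t\big[a_f(\bu,\bv)+(Aw_0,A\eta)+a_Y(w-w_0,\eta)
-F(\Psi)\big]\,ds=0
\end{equation}
for all $\Psi\in\cV(Y)$ and almost all $t$. The weak form of \eqref{eq:model} is $P(X)$,
with $a_X=(A\,\cdot,A\,\cdot)$.

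Problem $P(Y)$ has at most one solution. Indeed, for zero data the choice
$\Psi=\int_0^t\Phi$ shows that $\norm{\int_0^t\Phi}_*^2+\norm{\int_0^tw}_Y^2$ is
nonincreasing.

\section{Fully discrete problem}\label{sec:disc}

Let $\mathcal T_{h_f}$ and $\Tp$ be shape regular, quasi-uniform meshes of $\Omega_f$ and
$\Omega_p$, with $h_p\le h_f\le1$. The faces of $\mathcal T_{h_f}$ on the plate are
assumed to form a triangulation $\cF$ of $\Omega_p$, whose set of interior edges is
$\cE$. We also assume the following.
\begin{enumerate}
\item[(A1)] $\bm U_h\times Q_h\subset\bm U\times L^2(\Omega_f)$ is the
$\mathbb P_2$--$\mathbb P_1$ Taylor--Hood pair ($k=2$) or the MINI pair ($k=1$), and it
is uniformly inf-sup stable for the Stokes problem with no-slip conditions.
\item[(A2)] In both $\Tp$ and $\cF$, every triangle has an interior vertex or shares an
edge with a triangle that has one.
\end{enumerate}
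The normal traces of $\bm U_h$ form the space $V_h\subset H_0^1(\Omega_p)$ of continuous
piecewise $\mathbb P_k$ functions on $\cF$. As in the computations of \cite{BL2},
$W_h\subset H^1_0(\Omega_p)$ is the continuous $\mathbb P_2$ space on $\Tp$, and $G_h$ is
the continuous $\mathbb P_1$ space on $\Tp$, with no boundary condition. Constants hidden
in $\lesssim$ do not depend on $h_f$, $h_p$ or $\delta t$.

Let $P_h$ and $\Pi_h$ be the $L^2$ projections onto $W_h$ and $G_h$, and let $R_h$ be the
Ritz projection onto $W_h$. Let $I_f$ be quadratic nodal interpolation on $\cF$. Define
$A_h:W_h\to W_h$ by $(A_h\eta,\varphi)=(\nabla\eta,\nabla\varphi)$, so that
$A_hR_h=P_hA$ on $X$. We say that $\eta\in W_h$ \emph{matches} $\phi\in V_h$ if
$\Pi_h\eta=\Pi_h\phi$. Matching functions have the same mean.

Put $\delta t=T/N$, $t^n=n\delta t$, $\dot\varphi^n=(\varphi^n-\varphi^{n-1})/\delta t$,
and
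\[
b(\Psi;q,\bm\lambda)=-(\nabla\cdot\bv,q)_{\Omega_f}+(\eta\bn-\bv,\bm\lambda).
\]
With $z_h^n=A_hw_h^n$, the scheme of \cite{BL2} seeks
$\Phi_h^n=(\bu_h^n,\dot w_h^n)\in\bm U_h\times W_h$ and
$(p_h^n,\bm g_h^n)\in Q_h\times G_h^3$ such that
\begin{equation}\label{eq:scheme}
\begin{aligned}
(\dot\Phi_h^n,\Psi)_*+a_f(\bu_h^n,\bv)+(z_h^n,A_h\eta)+b(\Psi;p_h^n,\bm g_h^n)&=F^n(\Psi),\\
b(\Phi_h^n;q,\bm\lambda)&=0
\end{aligned}
\end{equation}
for all test functions in the same spaces. We take $w_h^0=R_hw_0$, and we let $\Phi_h^0$
be the $\cH$-projection of $\Phi_0$ onto $\bm U_h\times W_h$. The discrete kernel of $b$
is denoted by $\cV_h$. Discrete solutions are extended in time by
$\varphi_h(t)=\varphi_h^n$ on $(t^{n-1},t^n]$.

\begin{lemma}\label{lem:fortin}
There is a linear map $\Lambda_h:L^2(\Omega_p)\to W_h$ with $\Pi_h\Lambda_h=\Pi_h$ and
$\norm{\Lambda_h\varphi}\lesssim\norm\varphi$.
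\end{lemma}
\begin{proof}
Let $\lambda_a$ be the hat functions of $G_h$, and let $o$ be an interior vertex. For
$q\in G_h$, the quantity $(\lambda_oq,q)$ is uniformly equivalent to the squared $L^2$
norm of $q$ on the star of $o$. Hence every vertex $a$ of the closed star has a function
$\lambda_a^*=\lambda_oq\in W_h$ with $(\lambda_a^*,\lambda_b)=\delta_{ab}$ for all
vertices $b$ and $\norm{\lambda_a^*}\lesssim h_p^{-1}$.

By (A2), a vertex $c$ that lies in no such star belongs to a triangle $abc$ with a
neighbor $abo$, where $o$ is interior. A multiple of
$\lambda_a\lambda_b-\sum_{i\in\{a,b,o\}}(\lambda_a\lambda_b,\lambda_i)\lambda_i^*$ then
serves as $\lambda_c^*$. The supports have bounded overlap, so we may take
$\Lambda_h\varphi=\sum_a(\varphi,\lambda_a)\lambda_a^*$.
\end{proof}

Let $I_{SZ}$ be the Scott--Zhang projection of degree $k$ on $\mathcal T_{h_f}$. It is
$H^1$-stable and preserves continuous piecewise $\mathbb P_k$ boundary values \cite{SZ}.

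\begin{lemma}\label{lem:lift}
Let $(\bv,\eta)\in\cV(X)$, and let $\phi\in V_h$ have mean zero. There is a discretely
divergence-free $\bv_h\in\bm U_h$, linear in $(\bv,\phi)$, such that $\bv_h=\phi\bn$ on
$\Omega_p$ and
\[
\norm{\bv-\bv_h}_{1,\Omega_f}\lesssim\norm{\bv-I_{SZ}\bv}_{1,\Omega_f}+\norm{\eta-\phi}_1.
\]
\end{lemma}
\begin{proof}
Add to $\bv$ a bounded linear extension of $(\phi-\eta)\bn$ that vanishes on $S$, and
apply $I_{SZ}$. The result has the required trace and error bound, and its divergence
has mean zero. By (A1), its discrete divergence is removed by a correction that vanishes
on $\partial\Omega_f$ and obeys the same bound.
\end{proof}

\subsection{Schur complement system and stability}

In matrix form, a step of \eqref{eq:scheme} reads
$\mathcal W\bar x+\mathcal B^T\bar y=\bar r$, $\mathcal B\bar x=0$, where $\mathcal W$ is
symmetric positive definite. The partitioned algorithm of \cite{BL2} solves
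\[
\mathcal S\bar y=\mathcal B\mathcal W^{-1}\bar r,\qquad
\mathcal S=\mathcal B\mathcal W^{-1}\mathcal B^T.
\]
Since $\mathcal S$ and $\mathcal B$ have the same range, this equation is always
solvable, and all its solutions give the same $\bar x$. Testing \eqref{eq:scheme} with
$\Phi_h^n$ shows that $E_h^n=\frac12\norm{\Phi_h^n}_*^2+\frac12\norm{z_h^n}^2$ satisfies
\begin{equation}\label{eq:stab}
E_h^n+\delta t\sum_{j=1}^na_f(\bu_h^j,\bu_h^j)\le E_h^0+\delta t\sum_{j=1}^nF^j(\Phi_h^j).
\end{equation}
In particular, the left side is bounded independently of $h_f$, $h_p$ and $\delta t$.

\begin{remark}
Tangential multipliers are tested only against fluid traces. Thus $\mathcal S$ is
singular when $\dim G_h>\dim V_h$, and the inf-sup condition in \cite[Lemma 3.1]{BL2}
needs a restriction on the meshes. We do not use that condition. The locking studied
below concerns the normal multiplier, which is paired stably with the plate for every
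mesh ratio by Lemma~\ref{lem:fortin}.
\end{remark}

\section{Bending energy of matching displacements}\label{sec:energy}

This section estimates the energy that the plate needs in order to follow a fluid trace.
For $\phi\in X+V_h$, let $|\phi|_{2,\cF}$ be the broken $H^2$ seminorm and
$\Delta_\cF\phi$ the broken Laplacian. On $\sigma\in\cE$, let $j_\sigma$ be the sum of
the two outward normal derivatives of $\phi$. Define
\[
J(\phi)^2=\sum_{\sigma\in\cE}\norm{j_\sigma}_\sigma^2,\qquad
\tn\phi^2=|\phi|_{2,\cF}^2+h_p^{-1}J(\phi)^2.
\]
For $\tau\in\cF$, let $\omega_\tau$ be the convex set of points of $\Omega_p$ within
distance $2h_f$ of $\tau$, and put
\[
\osc(\psi)^2=\sum_{\tau\in\cF}\inf_{q\in\mathbb P_3}|\psi-q|_{2,\omega_\tau}^2.
\]
Four standard facts will be used; see \cite{BS}.
\begin{enumerate}
\item We have $\osc(\psi)\lesssim h_f^s|\psi|_{2+s}$ for $s=0,1,2$. By density,
$\osc(\psi)=o(h_f^s)$ for fixed $\psi\in H^{2+s}(\Omega_p)$ and $s=0,1$.
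\item For $\eta\in W_h$, we have
$\norm\eta_1\lesssim\norm{A_h\eta}\lesssim h_p^{-2}\norm\eta$.
\item If $\psi\in X$ and $R$ is the Ritz projection onto $W_h$ or $G_h\cap H_0^1$, then
$\norm{\psi-R\psi}+h_p\norm{\psi-R\psi}_1\lesssim h_p^2\norm\psi_2$. Moreover,
\begin{equation}\label{eq:ritz}
\norm{\psi-R_h\psi}^2+h_p^2\norm{\psi-R_h\psi}_1^2\lesssim
h_p^4\sum_{K\in\Tp}\inf_{q\in\mathbb P_2}|\psi-q|_{2,K}^2.
\end{equation}
\item For $\tau\in\cF$ and $0<\ell\le h_f$,
\begin{equation}\label{eq:trace}
\norm\psi_{\partial\tau}^2\lesssim\ell^{-1}\norm\psi_\tau^2+\ell|\psi|_{1,\tau}^2,\qquad
\norm{\nabla\psi}_{\partial\tau}^2\lesssim\ell^{-3}\norm\psi_\tau^2+\ell|\psi|_{2,\tau}^2.
\end{equation}
\end{enumerate}

\begin{lemma}\label{lem:ritz}
For $e\in X+V_h$,
\begin{equation}\label{eq:ra}
\norm{A_hR_he}+h_p^{-1}\norm{e-R_he}_1
+h_p^{-2}\big(\norm{e-R_he}+\norm{e-\Pi_he}\big)\lesssim\tn e.
\end{equation}
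For $\psi\in X$ and $\phi\in V_h$,
\begin{equation}\label{eq:rb}
h_p^{-2}\norm{\psi-R_h\psi}\lesssim|\psi-\phi|_{2,\cF}+\osc(\psi).
\end{equation}
\end{lemma}
\begin{proof}
For $\varphi\in H_0^1(\Omega_p)$, integration by parts and \eqref{eq:trace} with
$\ell=h_p$ give
\[
|(\nabla e,\nabla\varphi)|
=\Big|-(\Delta_\cF e,\varphi)+\sum_\sigma(j_\sigma,\varphi)_\sigma\Big|
\lesssim\tn e\,(\norm\varphi+h_p|\varphi|_1).
\]
Taking $\varphi=A_hR_he$ and using the inverse inequality bounds the first term of
\eqref{eq:ra}. Next, let $R$ be either Ritz projection, and put $r=e-Re$. Then
\[
\norm r^2=(\nabla e,\nabla(I-R)A^{-1}r)\lesssim h_p^2\tn e\norm r,
\]
which bounds both $L^2$ terms. The choice $\varphi=r$ then bounds the $H^1$ term.

For \eqref{eq:rb}, let $\phi_\tau$ be the polynomial that agrees with $\phi$ on $\tau$.
By \eqref{eq:ritz}, it suffices to estimate
$\sum_\tau|\psi-\phi_\tau|_{2,\omega_\tau}^2$. For every $q\in\mathbb P_3$ we have
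$|q-\phi_\tau|_{2,\omega_\tau}\lesssim|q-\phi_\tau|_{2,\tau}$, and therefore
$|\psi-\phi_\tau|_{2,\omega_\tau}\lesssim|\psi-q|_{2,\omega_\tau}+|\psi-\phi|_{2,\tau}$.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $h_f\to0$, and let $\norm{A_h\eta_h}$ be bounded. Along a subsequence,
$\eta_h\to\eta$ in $H^1$ and $A_h\eta_h\rightharpoonup A\eta$ in $L^2$ for some
$\eta\in X$. If $\eta_h$ matches $\phi_h$ and $\tn{\phi_h}$ is bounded, then also
$\phi_h\to\eta$ in $H^1$.
\end{lemma}
\begin{proof}
We have $\eta_h=R_h(A^{-1}A_h\eta_h)$, and $A^{-1}A_h\eta_h$ is bounded in $X$. This gives
the first claim. By \eqref{eq:ra}, that claim applies to $R_h\phi_h$, and
$\norm{\phi_h-R_h\phi_h}_1\to0$. The limits agree because $\Pi_h(\eta_h-\phi_h)=0$.
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $\phi\in V_h$ and $\psi\in X$.
\begin{enumerate}
\item[(a)] The function $M_h\phi=R_h\phi+\Lambda_h(\phi-R_h\phi)$ matches $\phi$, and
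\[
\norm{A_h(M_h\phi-R_h\psi)}\lesssim\tn{\phi-\psi}+\osc(\psi).
\]
\item[(b)] There is $c_0>0$, depending only on $\Omega_p$ and the mesh constants, such
that if $h_p\le c_0h_f$, then every $\eta\in W_h$ that matches $\phi$ satisfies
\[
\tn{\phi-\psi}\lesssim\norm{A_h(\eta-R_h\psi)}+\osc(\psi).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) With $e=\phi-\psi$, we have
\[
M_h\phi-R_h\psi=R_he+\Lambda_h(e-R_he)+\Lambda_h(\psi-R_h\psi).
\]
Apply Lemmas~\ref{lem:fortin} and \ref{lem:ritz} and the bound
$\norm{A_h}\lesssim h_p^{-2}$.

(b) Let $\beta=\norm{A_h(\eta-R_h\psi)}+\osc(\psi)$, and set
\begin{equation}\label{eq:tilde}
\tilde\psi=\psi+A^{-1}A_h(\eta-R_h\psi).
\end{equation}
Then $R_h\tilde\psi=\eta$ and $\norm{\tilde\psi-\psi}_2+\osc(\tilde\psi)\lesssim\beta$.
It suffices to show that $e=\phi-\tilde\psi$ satisfies $\tn e\lesssim\beta$.

Since $\eta$ matches $\phi$, we have $\Pi_he=\Pi_h(R_h\tilde\psi-\tilde\psi)$.
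Lemma~\ref{lem:ritz} gives
\[
\norm e\le\norm{e-\Pi_he}+\norm{\tilde\psi-R_h\tilde\psi}\lesssim h_p^2(\tn e+\beta).
\]
On each $\tau\in\cF$, take the best cubic approximation $q$ of $\tilde\psi$ in
$|\cdot|_{2,\tau}$. Choose its affine part so that
$\norm{\tilde\psi-q}_\tau\lesssim h_f^2|\tilde\psi-q|_{2,\tau}$. The inverse inequality
for $\phi-q$ yields
\[
|e|_{2,\cF}\lesssim h_f^{-2}\norm e+\osc(\tilde\psi)\lesssim(h_p/h_f)^2\tn e+\beta.
\]
Finally, apply the second inequality of \eqref{eq:trace} at an intermediate scale
$\ell=sh_p$, where $1\le s\le h_f/h_p$:
\[
\tn e^2\lesssim s^{-3}h_p^{-4}\norm e^2+s|e|_{2,\cF}^2
\lesssim\big(s^{-3}+s(h_p/h_f)^4\big)\tn e^2+s\beta^2.
\]
Fix $s$ large, and then $c_0\le1/s$ small, so that the first term can be absorbed.
\end{proof}

For $\psi=0$ and $h_p\le c_0h_f$, the theorem says that the least bending energy of a
displacement matching $\phi$ is equivalent to $\tn\phi^2$. It applies to the scheme
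through the following observation. The function $\eta=w_h^n-w_h^0$ matches
$\phi=\delta t\sum_{j=1}^n\bu_h^j\cdot\bn$. For $\psi=w(t)-w_0$ we have
$A_h(\eta-R_h\psi)=P_h(z_h^n-z(t))$, and hence
\begin{equation}\label{eq:kin}
\norm{A_h(\eta-R_h\psi)}\le\norm{z(t)-z_h^n}.
\end{equation}

\section{Error estimates}\label{sec:err}

We call a solution of \eqref{eq:model} \emph{smooth} if $\bu\in C^2([0,T];H^3)$,
$w\in C^3([0,T];H^4)$, and $p$ and $\bm g$ belong to $C([0,T];H^2)$ on their respective
domains. The energy error is
\[
\Err=\max_n\big(\norm{\Phi(t^n)-\Phi_h^n}_*+\norm{z(t^n)-z_h^n}\big)
+\Big(\delta t\sum_{n=1}^N\norm{\bu(t^n)-\bu_h^n}_{1,\Omega_f}^2\Big)^{1/2}.
\]
Upper bounds for $\Err$ may depend on the solution, on $T$ and on the physical
parameters.

\begin{lemma}\label{lem:err}
Let the solution be smooth, let $h_f$ be small, and let $\epsilon\ge h_f^k$. Suppose that
each $\xi\in X\cap H^4$ is assigned, linearly, a matching pair $(\hat\xi,\phi)$ with
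\[
\norm{\phi-\xi}\lesssim h_f^{k+1}\norm\xi_4,\qquad
\norm{A_h(\hat\xi-R_h\xi)}\lesssim\epsilon\norm\xi_4.
\]
Then $\Err\lesssim\delta t+\epsilon$. The same holds if $G_h$ is replaced by the
continuous $\mathbb P_1$ space on $\cF$, both in the scheme and in the definition of
matching.
\end{lemma}
\begin{proof}
Let $\xi=\partial_tw$, which has mean zero, and fix $\chi\in C_c^\infty(\Omega_p)$ with
integral one. Use the pair assigned to $\xi-c\chi$, where $c=O(h_f^{k+1})$ is chosen so
that $\phi$ has mean zero. Both hypotheses remain valid, and the inverse inequality gives
$\norm{\phi-\xi}_1\lesssim h_f^k$. Lemma~\ref{lem:lift} provides
$\hat\Phi=(\hat\bu,\hat\xi)\in\cV_h$, linear in $\Phi$, with
$\norm{\bu-\hat\bu}_{1,\Omega_f}+\norm{\xi-\hat\xi}_1\lesssim\epsilon$. The same bound
holds for the time derivatives.

Put $e^n=(e_u^n,e_\xi^n)=\Phi_h^n-\hat\Phi(t^n)$ and $\zeta^n=z_h^n-R_hz(t^n)$. Since
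$(\nabla z,\nabla\eta)=(R_hz,A_h\eta)$, we have, for $\Psi\in\cV_h$ and any discrete
$(q,\bm\lambda)$,
\begin{multline*}
(\dot e^n,\Psi)_*+a_f(e_u^n,\bv)+(\zeta^n,A_h\eta)\\
=(\partial_t\Phi-\dot{\hat\Phi}^n,\Psi)_*+a_f(\bu-\hat\bu,\bv)+b(\Psi;p-q,\bm g-\bm\lambda).
\end{multline*}
For suitable $q$ and $\bm\lambda$, the right side is
$\lesssim(\delta t+\epsilon)(\norm\Psi_*+\norm\bv_{1,\Omega_f})$. In addition,
\[
\dot\zeta^n-A_he_\xi^n
=A_h(\hat\xi-R_h\xi)+(P_h-R_h)\partial_tz+R_h(\partial_tz-\dot z^n),
\]
which is $O(\delta t+\epsilon)$ in $L^2$. Take $\Psi=e^n$, substitute for $A_he_\xi^n$,
and sum over $n$. Since $\norm{e^0}_*+\norm{\zeta^0}\lesssim\epsilon$, the inequalities of
Korn and Young give the result.
\end{proof}

\subsection{Taylor--Hood elements}

\begin{theorem}\label{thm:TH}
Let $k=2$, let the solution be smooth, and let $h_f$ be sufficiently small.
\begin{enumerate}
\item[(a)] For all $h_p\le h_f$, we have $\Err\lesssim\delta t+(h_f^3/h_p)^{1/2}$.
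\item[(b)] If $\Tp=\cF$, then $\Err\lesssim\delta t+h_f^2$. This bound holds for all
$h_p\le h_f$ if the multiplier is defined on $\cF$ instead of $\Tp$.
\item[(c)] If the multiplier is on $\Tp$, $h_p\le c_0h_f$ and $w(T)\ne w_0$, then for
every $\delta t$
\[
\norm{z(T)-z_h^N}\gtrsim h_f\,|w(T)-w_0|_3>0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem:err} with $\phi=I_f\xi$ and $\hat\xi=M_h\phi$. Interpolation
gives $|\phi-\xi|_{2,\cF}\lesssim h_f\norm\xi_3$ and
$J(\phi)\lesssim h_f^{3/2}\norm\xi_3$. By Theorem~\ref{thm:equiv}(a), we may take
$\epsilon=(h_f^3/h_p)^{1/2}$.

(b) Let $\Lambda_\cF:L^2\to V_h$ be the map of Lemma~\ref{lem:fortin} for the mesh $\cF$.
Apply Lemma~\ref{lem:err} with $\hat\xi=R_h\xi$,
$\phi=I_f\xi+\Lambda_\cF(R_h\xi-I_f\xi)$ and $\epsilon=h_f^2$.

(c) Let $\psi=w(T)-w_0$, and let $q$ be its averaged Taylor polynomial of degree three on
$\tau\in\cF$. Any $\phi\in V_h$ is quadratic on $\tau$, so
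$h_f|q|_{3,\tau}\lesssim|q-\phi|_{2,\tau}$. Summing over $\tau$ gives
\[
h_f|\psi|_3\lesssim|\psi-\phi|_{2,\cF}+h_f^2|\psi|_4.
\]
Now use Theorem~\ref{thm:equiv}(b) and \eqref{eq:kin}. Finally, $|\psi|_3>0$ because no
nonzero quadratic vanishes on $\partial\Omega_p$.
\end{proof}

Part (b) is the familiar mortar construction with the fluid as the constrained side;
compare \cite{GM}. It is included for comparison and because it removes the loss of
accuracy.

\subsection{The MINI element}

We call $\Tp$ the \emph{$m$-refinement} of $\cF$ if each triangle of $\cF$ is divided into
$m^2$ congruent triangles by lines parallel to its sides. The next lemma replaces the
unspecified constant $c_0$ by the ratio $1/2$ for such meshes.

\begin{lemma}\label{lem:sat}
Let $\Tp$ be the $m$-refinement of $\cF$, with $m\ge2$. Every continuous piecewise
quadratic $\pi$ on $\cF$ satisfies $\norm\pi\lesssim\norm{\Pi_h\pi}$, uniformly in $m$.
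\end{lemma}
\begin{proof}
Consider a triangle of unit area with barycentric coordinates
$\lambda_0,\lambda_1,\lambda_2$. The function
$\lambda_0\lambda_1+\lambda_1\lambda_2+\lambda_2\lambda_0$ has squared norm $1/15$ and
squared distance $1/240$ from $\mathbb P_1$. For $\lambda_0(\lambda_1-\lambda_2)$, these
numbers are $1/90$ and $1/225$. The two functions generate the two irreducible components
of the space of edge bubbles under permutations of the vertices. Hence the norm of any
edge bubble is at most four times its distance from $\mathbb P_1$.

It follows that the linear interpolation error of a quadratic is at most four times its
norm. On the $m$-refinement, this error is divided by $m^2$. The nodal interpolant
$g\in G_h$ of $\pi$ therefore satisfies $\norm{\pi-g}\le4m^{-2}\norm\pi\le\norm\pi$.
Expanding the square gives $\norm g^2\le2(\pi,g)$, so $\norm g\le2\norm{\Pi_h\pi}$.

If $m\ge3$, then $\norm g\ge\frac59\norm\pi$. If $m=2$, the six nodal values determine
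$\pi$ on each triangle, and scaling gives $\norm\pi\lesssim\norm g$.
\end{proof}

\begin{theorem}\label{thm:mini}
Let $k=1$, and let the solution be smooth.
\begin{enumerate}
\item[(a)] If $\Tp=\cF$ and $h_f$ is small, then $\Err\lesssim\delta t+h_f^{1/2}$.
\item[(b)] Let $h_f,\delta t\to0$. Suppose that $h_p\le c_0h_f$, or that $\Tp$ is an
$m$-refinement of $\cF$ with $m\ge2$. Then, for every $t$,
\begin{equation}\label{eq:mini}
\liminf\norm{z(t)-z_h(t)}\gtrsim|w(t)-w_0|_2.
\end{equation}
Unless $w\equiv w_0$, the pair $(\bu_h,w_h)$ does not converge to $(\bu,w)$, even weakly
in space-time $L^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $\Pi_hR_h\xi=\phi+r$, where $\phi\in V_h$ and $r\in G_h$ vanishes at the
interior vertices. On quasi-uniform meshes, $\Pi_h$ is uniformly bounded in $L^\infty$
\cite{DDW}. The boundary values of $\Pi_h\xi$ are therefore $O(h_f^2\norm\xi_4)$. Since
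$r$ is supported in a strip of area $O(h_f)$ and
$\norm{R_h\xi-\xi}\lesssim h_f^3\norm\xi_3$, we get
$\norm r\lesssim h_f^{5/2}\norm\xi_4$. Apply Lemma~\ref{lem:err} with
$\hat\xi=R_h\xi-\Lambda_hr$ and $\epsilon=h_f^{1/2}$.

(b) Take $\psi,\eta,\phi$ as in \eqref{eq:kin}, and put $\beta=\norm{z(t)-z_h(t)}$. As
$\phi$ is piecewise linear, $|\psi-\phi|_{2,\cF}=|\psi|_2$. If $h_p\le c_0h_f$,
Theorem~\ref{thm:equiv}(b) gives \eqref{eq:mini}.

For an $m$-refinement, define $\tilde\psi$ by \eqref{eq:tilde}, and set
$\pi=I_f\tilde\psi-\phi$. Then $\Pi_h\pi=\Pi_h(I_f\tilde\psi-R_h\tilde\psi)$ and
$\norm{\tilde\psi-\psi}_2\lesssim\beta$. Lemma~\ref{lem:sat} gives
$\norm\pi\lesssim h_f^2(\beta+h_f\norm\psi_3)$. By the inverse inequality,
\[
|\psi|_2\le|\psi-I_f\tilde\psi|_{2,\cF}+|\pi|_{2,\cF}\lesssim\beta+h_f\norm\psi_3,
\]
and \eqref{eq:mini} follows again.

Suppose now that $(\bu_h,w_h)\rightharpoonup(\bu,w)$. By \eqref{eq:stab}, the functions
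$\Phi_h$, $\bu_h$ and $z_h$ converge weakly to $\Phi$, $\bu$ and $z$ in $L^2(0,T)$ with
values in $\cH$, $\bm U$ and $L^2$, respectively. Integrate \eqref{eq:stab} in time, and
compare it with the energy equality of the smooth solution. This shows that the upper
limit of
\[
\int_0^T\Big[\tfrac12\norm{\Phi_h}_*^2+\tfrac12\norm{z_h}^2
+(T-t)\,a_f(\bu_h,\bu_h)\Big]dt
\]
is at most the same integral for the exact solution. Together with weak convergence, this
forces $z_h\to z$ in $L^2(0,T;L^2)$. By \eqref{eq:mini} and Fatou's lemma, $w\equiv w_0$.
\end{proof}

\section{The limit problem on a square plate}\label{sec:limit}

In this section $k=2$ and $\Omega_p=(0,1)^2$. A \emph{standard triangulation} is a uniform
square grid whose cells are cut by diagonals parallel to $(1,1)$. We measure its size by
the grid step. Assume that $\cF$ is standard, and put
\[
d_1=(1,0),\quad d_2=(0,1),\quad d_3=(1,1),\qquad
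\partial_i=d_i\cdot\nabla,\qquad L=\partial_1\partial_2\partial_3.
\]
Let $\cE_i$ consist of the edges of $\cE$ parallel to $d_i$, and split
$J^2=J_1^2+J_2^2+J_3^2$ accordingly.

\subsection{Kinks of the fluid trace}

\begin{lemma}\label{lem:kinks}
Let $h_f\to0$, and let $\phi_h\in V_h$ converge to $\eta$ in $L^2$. Suppose that
$|\phi_h|_{2,\cF}$ and $h_f^{-3}J(\phi_h)^2$ are bounded. Then
$\Delta_\cF\phi_h\rightharpoonup\Delta\eta$ in $L^2$, $L\eta\in L^2$, and
\begin{equation}\label{eq:kinks}
\liminf h_f^{-3}J_i(\phi_h)^2\ge\frac{|d_i|^3}{48}\norm{L\eta}^2,\qquad i=1,2,3.
\end{equation}
If $\eta\in X\cap C^\infty(\overline\Omega_p)$ and $\phi_h=I_f\eta$, the limit exists and
equality holds.
\end{lemma}
\begin{proof}
Let $s_i$ be the piecewise constant function $\partial_i^2\phi_h$. The singular part of
the distributional Hessian of $\phi_h$ has mass $\lesssim h_f^{-1/2}J(\phi_h)\to0$. Hence
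$s_i\rightharpoonup\partial_i^2\eta$ in $L^2$, which gives the first claim.

The function $s_i$ takes the same value on the two triangles adjacent to an edge
$\sigma\in\cE_i$. We attach this value to the midpoint $x_\sigma$. Write
$\delta_is(x)=s(x+h_fd_i/2)-s(x-h_fd_i/2)$.

Each $j_\sigma$ is affine, and its slope $\alpha_\sigma$ is the jump of the mixed
tangential--normal derivative. That derivative equals $(s_3-s_1-s_2)/2$ for horizontal
and vertical edges, and $(s_2-s_1)/2$ for diagonal edges. With suitable orientations,
\begin{equation}\label{eq:slope}
2\alpha_\sigma=
\begin{cases}
(\delta_2s_3-\delta_3s_2)(x_\sigma),&\sigma\in\cE_1,\\
(\delta_1s_3-\delta_3s_1)(x_\sigma),&\sigma\in\cE_2,\\
(\delta_1s_2+\delta_2s_1)(x_\sigma),&\sigma\in\cE_3.
\end{cases}
\end{equation}
Since $\partial_3=\partial_1+\partial_2$, we have
\[
\partial_2\partial_3^2-\partial_3\partial_2^2
=\partial_1\partial_3^2-\partial_3\partial_1^2
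=\partial_1\partial_2^2+\partial_2\partial_1^2=L.
\]
Summation by parts therefore gives, for each $i$ and $\chi\in C_c^\infty(\Omega_p)$,
\[
2h_f\sum_{\sigma\in\cE_i}\alpha_\sigma\chi(x_\sigma)\longrightarrow\langle L\eta,\chi\rangle.
\]
Also, $\norm{j_\sigma}_\sigma^2=|\sigma|j_\sigma(x_\sigma)^2+|\sigma|^3\alpha_\sigma^2/12$
with $|\sigma|=|d_i|h_f$. The Cauchy--Schwarz inequality now yields $L\eta\in L^2$ and
$\norm{L\eta}^2\le4\liminf\sum_{\cE_i}\alpha_\sigma^2$, which proves \eqref{eq:kinks}.

For the last claim, first let $\eta$ be cubic on the two triangles adjacent to $\sigma$.
Central second differences are exact for cubics, so \eqref{eq:slope} gives
$2\alpha_\sigma=h_fL\eta$. The interpolation error is odd about $x_\sigma$, so its
gradient is even and $j_\sigma(x_\sigma)=0$. For smooth $\eta$, Taylor's formula then gives
\[
\norm{j_\sigma}_\sigma^2=\tfrac1{48}|d_i|^3h_f^5\,L\eta(x_\sigma)^2+O(h_f^6).
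\]
Summing over $\cE_i$ completes the proof.
\end{proof}

The next theorem does not require the plate mesh to be structured or nested.

\begin{theorem}\label{thm:sharp}
Let $k=2$, let $\cF$ be standard, and let the solution be smooth with
$L(w(T)-w_0)\ne0$. There is $c>0$, depending on the solution and the mesh constants, such
that
\[
\norm{z(T)-z_h^N}\ge c\min\{1,(h_f^3/h_p)^{1/2}\}
\]
for all sufficiently small $h_f$, all $h_p\le c_0h_f$ and all $\delta t$.
\end{theorem}
\begin{proof}
Let $\epsilon\ge h_f$ denote the minimum, and put $\psi=w(T)-w_0$. If the claim fails, the
error is $o(\epsilon)$ along a sequence with $h_f\to0$. By \eqref{eq:kin} and
Theorem~\ref{thm:equiv}(b), there are $\phi_h\in V_h$ with $\tn{\phi_h-\psi}=o(\epsilon)$.
Then $h_f^{-3}J(\phi_h)^2\to0$, and $\phi_h\to\psi$ in $L^2$ by \eqref{eq:ra}.
Lemma~\ref{lem:kinks} gives $L\psi=0$, a contradiction.
\end{proof}

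\subsection{The energy of a kink}

From now on, $\Tp$ is the $m$-refinement of $\cF$, so that $h_p=h_f/m$ and
$V_h\subset W_h$. For $\phi\in V_h$, let
\[
\mathcal Q(\phi)=\min\{\norm{A_h\eta}^2:\eta\in W_h\text{ matches }\phi\}.
\]

\begin{lemma}\label{lem:cell}
There are absolute constants $c_1,c_2,c_3\ge0$, not all zero, and numbers
$\epsilon_m\to0$, independent of $h_f$, such that
\[
\Big|\mathcal Q(\phi)-\norm{\Delta_\cF\phi}^2-h_p^{-1}\sum_{i=1}^3c_iJ_i(\phi)^2\Big|
\le\epsilon_m\tn\phi^2\qquad\forall\phi\in V_h.
\]
\end{lemma}
\begin{proof}
Let $Z_h=\{r\in W_h:\Pi_hr=0\}$. For $r\in Z_h$ we have
$\norm r=\norm{r-\Pi_hr}\lesssim h_p|r|_1$ and $|r|_1^2=(A_hr,r)$. Hence
\begin{equation}\label{eq:Z}
h_p^{-2}\norm r+h_p^{-1}|r|_1\lesssim\norm{A_hr}.
\end{equation}
If $\cP$ is the $L^2$ projection onto $A_hZ_h$, then
$\mathcal Q(\phi)=\norm{(I-\cP)A_h\phi}^2$. Write $A_h\phi=P_hv+\mu$, where
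$v=-\Delta_\cF\phi$ and $\mu\in W_h$ is defined by
$(\mu,\eta)=\sum_\sigma(j_\sigma,\eta)_\sigma$. By \eqref{eq:trace},
$\norm\mu^2\lesssim h_p^{-1}J^2$.

\emph{Step 1: separating the triangles from the edges.} Let $d$ be the distance to the
union of all edges of $\cF$. Let $v_h\in W_h$ be the nodal interpolant of
$v\min\{1,d/\sqrt{h_ph_f}\}$. Since $v$ is piecewise constant,
\[
\norm{v-v_h}+h_p|v_h|_1\lesssim m^{-1/4}\norm v,\qquad(\mu,v_h)=0.
\]
By \eqref{eq:Z}, $\norm{\cP v_h}\lesssim h_p|v_h|_1$. Thus $(I-\cP)P_hv$ differs from
$v_h$ by $O(m^{-1/4}\norm v)$. Moreover, $(v_h,(I-\cP)\mu)=-(\cP v_h,\mu)$. It follows that
\begin{equation}\label{eq:split}
\mathcal Q(\phi)=\norm v^2+\norm{(I-\cP)\mu}^2+O(m^{-1/4})\tn\phi^2.
\end{equation}

\emph{Step 2: a well-conditioned banded system.} Let $\{\eta_a\}$ be the nodal basis of
$W_h$. Denote its mass and stiffness matrices by $h_p^2\mathsf M$ and $\mathsf K$, and its
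$L^2$ pairing with the hat functions of $G_h$ by $h_p^2\mathsf V$. The stencils of
\[
\mathsf L=\begin{bmatrix}\mathsf M&-\mathsf K&0\\-\mathsf K&0&\mathsf V^T\\
0&\mathsf V&0\end{bmatrix}
\]
do not depend on $h_p$, so $\mathsf L$ is uniformly bounded. We show that its inverse is
uniformly bounded as well.

Suppose $\mathsf L(\bar z,\bar r,\bar g)=\bar f=(\bar f_1,\bar f_2,\bar f_3)$. By
Lemma~\ref{lem:fortin}, $\mathsf V$ has a bounded right inverse. Thus
$\bar r=\bar r_0+\bar r_1$, with $\mathsf V\bar r_0=0$ and $|\bar r_1|\lesssim|\bar f|$. By
\eqref{eq:Z} and the first block row,
$|\bar r_0|\lesssim|\mathsf K\bar r_0|\lesssim|\bar z|+|\bar f|$. The first two block rows
give
\[
\bar z^T\mathsf M\bar z=\bar z^T(\bar f_1+\mathsf K\bar r_1)-\bar f_2^T\bar r_0.
\]
Hence $|\bar z|+|\bar r|\lesssim|\bar f|$, and then
$|\bar g|\lesssim|\mathsf V^T\bar g|\lesssim|\bar f|$. The spectra of the symmetric
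matrices $\mathsf L$ therefore lie in a fixed compact set
$\Sigma\subset\mathbb R\setminus\{0\}$.

The function $(I-\cP)\mu$ has the form $\mu+A_hr$ with $r\in Z_h$, and it is orthogonal to
$A_hZ_h$. So $h_p^2$ times its coefficient vector is the first component of
$\mathsf L^{-1}(\bar\mu,0,0)$, where $\bar\mu_a=(\mu,\eta_a)$. Consequently
\begin{equation}\label{eq:form}
\norm{(I-\cP)\mu}^2=h_p^{-2}\bar\mu^T(\mathsf L^{-1})_{11}\bar\mu,\qquad
|\bar\mu|^2\lesssim h_pJ^2.
\end{equation}

\emph{Step 3: localization.} This step is valid for arbitrary affine functions $j_\sigma$.
Fix a polynomial $\pi$, and let $\Gamma=(\pi(\mathsf L))_{11}$. There is $R$, depending
only on $\pi$, such that $\Gamma_{ab}=0$ for nodes more than $Rh_p$ apart. At distance
more than $Rh_p$ from $\partial\Omega_p$, the stencil of $\Gamma$ is periodic and
independent of $h_p$.

The vector $\bar\mu$ is supported on the edges of $\cE$. Discard its entries within
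distance $3Rh_p$ of a vertex of $\cF$. Since
$\max_\sigma|j_\sigma|^2\lesssim h_f^{-1}\norm{j_\sigma}_\sigma^2$, the discarded part has
squared norm $O_\pi(m^{-1})h_pJ^2$. The remaining nodes of an edge interact neither with
other edges nor with the boundary.

At a remaining node $a\in\sigma\in\cE_i$, Simpson's rule gives
$\bar\mu_a=h_p\omega_aj_\sigma(a)$. Here $\omega_a=|d_i|/3$ at vertices and
$\omega_a=2|d_i|/3$ at midpoints. If $\Gamma_{ab}\ne0$, then
$j_\sigma(b)-j_\sigma(a)=O_\pi(m^{-1})\max_\sigma|j_\sigma|$. Replacing $j_\sigma(b)$ by
$j_\sigma(a)$ produces a Riemann sum, and we obtain
\begin{equation}\label{eq:local}
h_p^{-1}\bar\mu^T\Gamma\bar\mu=\sum_ic_i(\pi)J_i^2+O_\pi(m^{-1/2})J^2,\qquad
c_i(\pi)=\frac1{|d_i|}\sum_{a,b}\omega_a\Gamma_{ab}\omega_b.
\end{equation}
In the last sum, $b$ runs over the nodes of a mesh line parallel to $d_i$, and $a$ over one
vertex and one midpoint of that line, far from the boundary.

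Apply \eqref{eq:local} with $j_\sigma=1$ on one edge and zero on the others, and let
$m\to\infty$. This gives $|c_i(\pi)|\lesssim\max_\Sigma|\pi|$. Since $c_i(\pi)$ is linear in
$\pi$, it has a limit $c_i$ as $\pi(s)\to1/s$ uniformly on $\Sigma$. Such polynomials exist
by the Weierstrass theorem.

Replacing $\mathsf L^{-1}$ by $\pi(\mathsf L)$ changes \eqref{eq:form} by at most
$C\max_\Sigma|\pi(s)-1/s|\,h_p^{-1}J^2$. Choosing first $\pi$ and then $m$, we conclude that
\[
h_p\norm{(I-\cP)\mu}^2=\sum_ic_iJ_i^2+o(1)J^2\qquad(m\to\infty),
\]
uniformly in $h_f$ and in the functions $j_\sigma$. In particular $c_i\ge0$, and
\eqref{eq:split} gives the stated estimate.

Finally, Theorem~\ref{thm:equiv}(b) with $\psi=0$ gives
$h_p\mathcal Q(\phi)\gtrsim J(\phi)^2$ for large $m$. Fixing $\phi$ with $J(\phi)>0$ and
letting $m\to\infty$ shows that some $c_i$ is positive.
\end{proof}

\subsection{Passage to the limit}

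Set $c_*=(c_1+c_2+2\sqrt2\,c_3)/48>0$, and define
\[
Y_0=X,\qquad Y_\theta=\{\eta\in X:L\eta\in L^2\}\ \ (0<\theta<\infty),\qquad
Y_\infty=\{\eta\in X:L\eta=0\}.
\]
These spaces carry the inner product
\[
a_\theta(\zeta,\eta)=(A\zeta,A\eta)+c_*\theta\,(L\zeta,L\eta),
\]
where the second term is omitted for $\theta\in\{0,\infty\}$. The sides of the square are
characteristic for $L$, so the density of smooth functions needs a proof.

\begin{lemma}\label{lem:dense}
If $\theta<\infty$, then $X\cap C^\infty(\overline\Omega_p)$ is dense in $Y_\theta$. The
space $Y_\infty$ consists of the functions
\begin{equation}\label{eq:ridge}
\eta(x,y)=\gamma(x-y)-\gamma(x)-\gamma(-y)+\gamma(0),
\end{equation}
where $\gamma\in H^2_{\rm loc}(\mathbb R)$ has period one. Each of them is the $H^2$ limit,
as $h_f\to0$, of functions in $V_h\cap X$.
\end{lemma}
\begin{proof}
For $\theta=0$, use sine series. Let $0<\theta<\infty$. Multiplication by a smooth function
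is bounded in the norm $\norm\eta_2+\norm{L\eta}$. By a partition of unity and a final
cutoff, it suffices to approximate a function $\eta$ of bounded support on the quadrant
belonging to one corner. We place the origin at that corner. By symmetry there are two
cases.

\emph{The quadrant $x,y>0$.} Translation and mollification give smooth $\psi_n\to\eta$, with
supports in a fixed bounded set. Since $\partial_1^2=\partial_1\partial_3-\partial_1\partial_2$,
\[
\partial_1^2\psi_n(x,0)=\int_0^\infty\big[L\psi_n(x+t,t)-L\psi_n(x,t)\big]\,dt.
\]
The traces $\psi_n(\cdot,0)$ are therefore Cauchy in $H^2$, and their limit is zero. The
same holds for $\psi_n(0,\cdot)$. Take a cutoff $\chi$ with $\chi(0)=1$, and subtract from
$\psi_n$ the function
\[
\psi_n(x,0)\chi(y)+\chi(x)\psi_n(0,y)-\psi_n(0,0)\chi(x)\chi(y).
\]
This restores the boundary condition. The correction tends to zero in norm because $L$ has
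order two in each variable separately.

\emph{The quadrant $x<0<y$.} The six linear maps that permute $d_1,d_2,-d_3$ form a group
that leaves $L$ invariant. It is generated by oblique reflections in the lines
$\mathbb Rd_i$, and the quadrant is one of the six sectors between these lines. Extend
$\eta$ by odd reflection. The traces of the extension $\tilde\eta$ and of its gradient agree
across the lines, so $\tilde\eta\in H^2(\mathbb R^2)$.

Near a nonzero point of $\mathbb Rd_i$, the distribution $L\tilde\eta$ is the tangential
derivative $\partial_i$ of an $L^2$ function. It therefore has no part concentrated on that
line. Thus $L\tilde\eta$ differs from an $L^2$ function by an element of
$H^{-1}(\mathbb R^2)$ supported at the origin, and such an element is zero. Mollify with a
kernel invariant under the group. The approximations are smooth and odd, so they vanish on
the three lines.

Now let $\eta\in Y_\infty$. Then $\partial_1\partial_2\eta$ is constant along diagonals, so
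$\eta=\gamma(x-y)+a(x)+b(y)$ with $\gamma\in H^2_{\rm loc}(-1,1)$. The conditions at $y=0$
and $y=1$ show that $\gamma(x)-\gamma(x-1)$ is constant on $(0,1)$. After moving a linear
function from $\gamma$ into $a$ and $b$, we may take $\gamma$ periodic. The conditions at
$x=0$ and $y=0$ then give \eqref{eq:ridge}. The converse is immediate. For the last claim,
approximate $\gamma$ in $H^2$ by periodic $C^1$ quadratic splines with knots $h_f\mathbb Z$.
\end{proof}

\begin{lemma}\label{lem:mosco}
Let $h_f\to0$ and $h_f^3/h_p\to\theta\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Suppose that $\eta_h$ matches $\phi_h$, that $\norm{A_h\eta_h}$ is bounded, and
that $\eta_h\to\eta$ in $L^2$. Then $\eta\in Y_\theta$ and
$\liminf\norm{A_h\eta_h}^2\ge a_\theta(\eta,\eta)$.
\item[(b)] For each $\eta\in Y_\theta$, there are matching pairs with $\eta_h,\phi_h\to\eta$
in $H^1$ and $\norm{A_h\eta_h}^2\to a_\theta(\eta,\eta)$. If $\eta$ has mean zero, they can
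be chosen with mean zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:compact}, $\eta\in X$ and $A_h\eta_h\rightharpoonup A\eta$. This
settles the case $\theta=0$. If $\theta>0$, then $m\to\infty$. By
Theorem~\ref{thm:equiv}(b), $\tn{\phi_h}$ is bounded. Hence $\phi_h\to\eta$ and
$h_f^{-3}J(\phi_h)^2\lesssim h_p/h_f^3$, and Lemma~\ref{lem:kinks} gives $\eta\in Y_\theta$.
For $\theta=\infty$, the inequality is weak lower semicontinuity. For finite $\theta$, it
follows from $\norm{A_h\eta_h}^2\ge\mathcal Q(\phi_h)$ and Lemmas~\ref{lem:kinks} and
\ref{lem:cell}.

(b) If $\theta<\infty$, Lemma~\ref{lem:dense} and a diagonal argument reduce the first claim
to smooth $\eta$, and we take $\phi_h=I_f\eta$. If $\theta=\infty$, we take the spline
approximations of Lemma~\ref{lem:dense}.

For $\theta\in\{0,\infty\}$ we have $\tn{\phi_h-\eta}\to0$. Then $\eta_h=M_h\phi_h$ satisfies
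$A_h\eta_h\to A\eta$ by Theorem~\ref{thm:equiv}(a). For $0<\theta<\infty$, let $\eta_h$
attain $\mathcal Q(\phi_h)$. The energies converge by Lemmas~\ref{lem:kinks} and
\ref{lem:cell}. In all cases, Lemma~\ref{lem:compact} gives convergence in $H^1$.

Finally, \eqref{eq:ridge} with $\gamma(s)=\cos2\pi s$ has mean one and belongs to every
$Y_\theta$. If $\eta$ has mean zero, we correct the discrete mean by subtracting an $o(1)$
multiple of the pair constructed for this function.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $k=2$, and let $\cF$ and $\Tp$ be nested standard triangulations of the unit square.
Suppose that $h_f,\delta t\to0$ and $h_f^3/h_p\to\theta\in[0,\infty]$. For all finite-energy
data, $P(Y_\theta)$ has a unique solution $(\bu^\theta,w^\theta)$, and
\[
\sup_{0\le t\le T}\norm{w_h(t)-w^\theta(t)}_1\to0,\qquad
\bu_h\rightharpoonup\bu^\theta\quad\text{in }L^2(0,T;\bm U).
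\]
For $\theta=0$, the limit is the solution $(\bu,w)$ of \eqref{eq:model}. For $\theta>0$, it
equals $(\bu,w)$ if and only if $L(w(t)-w_0)=0$ for all $t\in[0,T]$.
\end{theorem}
\begin{proof}
By \eqref{eq:stab},
\[
|w_h(t)-w_h(s)|_1^2\le\norm{z_h(t)-z_h(s)}\,\norm{w_h(t)-w_h(s)}\lesssim|t-s|+\delta t.
\]
Lemma~\ref{lem:compact} and the Arzel\`a--Ascoli argument give a subsequence along which
$w_h\to w^\theta$ in $H^1$, uniformly in $t$. We may also assume that $\bu_h$ converges
weakly in $L^2(0,T;\bm U)$, and that $\Phi_h$ converges weakly-$*$ in $L^\infty(0,T;\cH)$ to
$\Phi^\theta=(\bu^\theta,\partial_tw^\theta)$. The constraints in \eqref{eq:scheme} pass to
the limit by density.

Fix $t$, and put $\zeta_h=w_h(t)-w_h^0$ and $\zeta=w^\theta(t)-w_0$. Since $\zeta_h$ matches
a fluid trace, Lemma~\ref{lem:mosco}(a) bounds $\zeta$ in $Y_\theta$ independently of $t$.
Thus $\int_0^t\Phi^\theta$ belongs to $L^\infty(0,T;\cV(Y_\theta))$.

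Let $\Psi=(\bv,\eta)\in\cV(Y_\theta)$. Lemmas~\ref{lem:mosco}(b) and \ref{lem:lift} give
$\Psi_h=(\bv_h,\eta_h)\in\cV_h$ with $\Psi_h\to\Psi$ in $H^1\times H^1$ and
$\norm{A_h\eta_h}^2\to a_\theta(\eta,\eta)$. Applying Lemma~\ref{lem:mosco}(a) to
$\eta_h+s\zeta_h$, for $s\in\mathbb R$, gives
\[
\liminf\,2s(A_h\zeta_h,A_h\eta_h)+Cs^2\ge2s\,a_\theta(\zeta,\eta).
\]
Dividing by $|s|$ and letting $s\to0$ from both sides, we find
$(A_h\zeta_h,A_h\eta_h)\to a_\theta(\zeta,\eta)$. Moreover, $z_h^0\to Aw_0$ strongly and
$A_h\eta_h\rightharpoonup A\eta$. Hence
\[
(z_h(t),A_h\eta_h)\to(Aw_0,A\eta)+a_\theta(w^\theta(t)-w_0,\eta),
\]
with a bound that is uniform in $t$.

Test \eqref{eq:scheme} with $\Psi_h$, and sum over the steps up to time $t$. Multiply by a
smooth function of $t$ and integrate. Dominated convergence gives \eqref{eq:weak} with
$Y=Y_\theta$. By uniqueness, the whole sequence converges.

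If $L(w-w_0)=0$, then $(\bu,w)$ solves $P(Y_\theta)$, because
$\cV(Y_\theta)\subset\cV(X)$. Conversely, suppose that $(\bu,w)$ solves $P(Y_\theta)$ with
$\theta>0$. If $\theta=\infty$, then $L(w-w_0)=0$ by definition. Otherwise, subtracting the
two weak formulations gives $(L\int_0^t(w-w_0),L\eta)=0$ for all
$(\bv,\eta)\in\cV(Y_\theta)$. The choice $(\bv,\eta)=\int_0^t\!\int_0^s\Phi$ shows that
$L\int_0^t(w-w_0)=0$ for all $t$, and the claim follows.
\end{proof}

\begin{remark}
Since $L^*=-L$, the plate force in $P(Y_\theta)$ is \eqref{eq:six} when $\theta<\infty$. The
manufactured displacement in \cite{BL2} is a multiple of $s(x)s(y)e^{-t}$, with
$s(x)=\frac12\sin2\pi x-\frac14\sin4\pi x$. Here
$L(s(x)s(y))=s''(x)s'(y)+s'(x)s''(y)\ne0$. For this test problem on nested standard
triangulations, with $h_f,\delta t\to0$, the scheme therefore converges to the exact
solution if and only if $h_f^3/h_p\to0$.
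\end{remark}

\section{Conclusions}\label{sec:concl}

When the multiplier is defined on the plate mesh, refining that mesh can make this
fluid--plate scheme less accurate, although it remains solvable and energy stable. For
smooth solutions in which the plate moves, a small fixed mesh ratio reduces the
Taylor--Hood scheme to first order in the energy norm, and one uniform refinement makes the
MINI scheme inconsistent. For Taylor--Hood elements on nested standard triangulations of a
square, the critical scale is $h_p\sim h_f^3$, and at that scale the scheme solves a
sixth-order plate problem. Placing the multiplier on the fluid surface mesh restores second
order for Taylor--Hood elements for all $h_p\le h_f$.

All results here are analytical, and we have not evaluated $c_0$ or $c_*$ numerically. The
error bounds of Sec.~\ref{sec:err} hold on unstructured meshes, but the limit equation for
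such meshes remains open.

\end{document}
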